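# On the Number of Ensemble Members and Posterior Samples That Reveal the Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ensembles, random network distillation (RND) and Gaussian process posterior samples let users measure uncertainty, but uncertainty depends on where the training inputs lie. It has been unknown how many members, heads or samples can be released before those inputs can be reconstructed. We determine this number for infinitely wide networks and noise-free Gaussian process regression with smooth kernels on the unit sphere of $\mathbb R^d$. There are two main results. (1) The uncertainty score of $d$ RND heads, or of $d+1$ ensemble members, identifies every training input exactly, whatever the size of the training set. With $d-2$ heads or members, exact recovery has probability zero. (2) For Bayesian RND on random training sets of superlinear polynomial size, a single head separates complete reconstruction from none. With $d-1$ heads, even an attacker who knows all other inputs cannot find a vector correlated with the remaining one. The same holds for posterior samples at points with a moderate prediction residual. The proof rests on a uniform bound on posterior correlations that holds without excluding integer exponents in the sample size.

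## 1 Introduction

A useful uncertainty estimate is small near the training data and large elsewhere. Releasing one therefore discloses information about the training inputs, even if no label is disclosed. Deep ensembles (Lakshminarayanan et al., 2017), RND (Burda et al., 2019) and posterior sampling all estimate uncertainty from $K$ random functions. Increasing $K$ improves the estimate and increases the disclosure.

How large can $K$ be before the training inputs can be reconstructed? Existing theory approaches this question through differential privacy. Maciazek (2026) gives privacy guarantees for releasing several sample paths of a Gaussian process (GP) posterior. Balle et al. (2022) show that a privacy parameter of order $o(d)$ prevents reconstruction of $d$-dimensional records under suitable priors. This route gives no attack, and it is unavailable for interpolating models, where one sample already lets an attacker test whether a candidate point was used in training. To our knowledge, no reconstruction threshold in $K$ was known.

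We obtain one from the idea of Zanger et al. (2026). They show that ensemble disagreement has the law of a label-free error in predicting a random target, and that engineering the target turns this error into an exact centered posterior sample. The first fact makes the training inputs common zeros of independent Gaussian fields. The second makes reconstruction a planted problem with an explicit likelihood ratio. Our contributions are:

1. *The threshold for exact reconstruction:* In every dimension and for every training set, $d$ heads suffice and $d-2$ do not.
2. *The order of the threshold for approximate reconstruction:* For ensembles, RND and posterior samples on random data, the attainable squared correlation with a training input is $O((K+\log d)/d)$ when its prediction residual is bounded.
3. *An all-or-nothing transition:* For Bayesian RND, $d$ heads reveal the whole training set, while $d-1$ heads give vanishing correlation with any given input.

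## 2 Preliminaries

Let $d\ge3$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\pi$ be its uniform distribution. The training inputs form a finite set $X\subset\mathbb S$. Labels come from a Lipschitz function $y$ on the unit ball that does not depend on $X$.

**Ensembles, RND and posterior samples.** Given a prior kernel $\kappa$ and a training kernel $\Theta$, the released functions are

$$F_k=f_k+I_X(y-f_k),\qquad I_Xg=\Theta_{\cdot X}\Theta_{XX}^{-1}g(X),\qquad k=1,\dots,K, \tag{1}$$

where the $f_k$ are independent draws from $\mathcal{GP}(0,\kappa)$. This covers four methods, the network-based ones at infinite width and at convergence (Lee et al., 2019; He et al., 2020; Zanger et al., 2026). Here NNGP is the network's covariance kernel at initialization and NTK is its neural tangent kernel.

| Release | $\kappa$ | $\Theta$ | Labels |
|---|---|---|---|
| Deep ensemble | NNGP | NTK | $y$ |
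| Errors of $K$ RND heads | $2\times$NNGP | NTK | $0$ |
| GP posterior samples | $\Theta$ | GP kernel | $y$ |
| Errors of $K$ Bayesian RND heads | $\Theta$ | NTK | $0$ |

**Kernels.** Except in Proposition 3.2, we make the following assumption.

**Assumption 2.1.** *With $q=u\cdot u'$, the kernels are $\kappa=\sum_{j\ge0}a_jq^j$ and $\Theta=\sum_{j\ge0}b_jq^j$. The coefficients are positive and independent of $d$. The sequences $a_j$, $b_j$ and $b_j^2/a_j$ decay faster than every power of $j$.*

It holds when $\kappa=\Theta$ is a squared exponential kernel. It also holds for two-layer networks with biases and an activation such as tanh, GELU or SiLU (Appendix A).

**Reconstruction attacks.** Our impossibility results allow the informed attacker of Balle et al. (2022). Write $X=S\cup\{x\}$, where $|S|=N$ and the target $x\sim\pi$ is independent of $S$. The attacker knows $S$, $y$, the kernels, and the entire functions $F_1,\dots,F_K$ on $\mathbb S$. Its computation is unrestricted. For a fixed $p\ge1$, it outputs a list $\mathcal U$ of at most $d^p$ vectors in the unit ball. Its *overlap* is

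$$\mathrm{Ov}=\max_{\hat u\in\mathcal U}|\hat u\cdot x|.$$

Blind guessing gives overlap $O(\sqrt{\log d/d})$.

Let $F^S$ denote (1) trained on $S$ alone. Conditionally on $S$, each $F_k^S$ has mean $\mu_S=I_Sy$ and a covariance that we denote by $\Sigma_S$. Put

$$v(u)=\Sigma_S(u,u),\qquad r(u,u')=\frac{\Sigma_S(u,u')}{\sqrt{v(u)v(u')}},\qquad z(u)=\frac{y(u)-\mu_S(u)}{\sqrt{v(u)}}.$$

Thus $z(x)$ is the standardized leave-one-out residual of the target. For RND it is zero.

A set is *incoherent* if distinct elements satisfy $|s\cdot s'|\le d^{-1/4}$. For large $d$, a set of at most $2d^p$ independent uniform points is incoherent except with probability $e^{-\sqrt d/3}$. Constants $c,C>0$ depend only on the kernels and $p$, and in Section 4 also on the fixed parameters $\ell,\beta,\zeta$.

## 3 Reconstruction from Random Network Distillation & Deep Ensembles

Each released function gives one equation that every training input satisfies. Since $\mathbb S$ has dimension $d-1$, one expects $d$ equations to isolate the inputs. We first confirm this, and show that no other feature of the released functions permits exact recovery from $d-2$ of them.

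**Theorem 3.1** (Exact reconstruction).

*(a) If $K\ge d$, then almost surely $\{u\in\mathbb S:F_k(u)=y(u)\text{ for all }k\}=X$. If $K\ge d+1$, then almost surely the sample variance of $F_1(u),\dots,F_K(u)$ vanishes exactly on $X$.*

*(b) If $K\le d-2$, then $\mathbb P(x\in\mathcal U)=0$ for every $S$ and every attack.*

***Proof sketch.*** Part (a) is a covering argument. For (b), we compare (1) with the field $F^S$ conditioned to pass through the target's label. The two differ by a shift that preserves null sets. The second moment of the conditioned field's likelihood ratio behaves like $|x-x'|^{-K}$, which is integrable when $K<d-1$. See Appendix B.2.

For RND the attack needs only the usual score $\sum_kF_k(u)^2$. For ensembles it needs only the predictive variance. Rougher kernels move the threshold.

**Proposition 3.2** (Rough kernels). *Let $\kappa=\Theta=\sum_jb_jq^j$ with positive summable coefficients. Suppose $\Theta(1)-\Theta(q)\asymp(1-q)^H$ as $q\to1$, where $0<H<1$. Then the first identity in Theorem 3.1(a) holds if $K>(d-1)/H$, and the conclusion of (b) holds if $K<(d-1)/H$.*

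The NTK of a two-layer ReLU network with biases has $H=1/2$. Its Bayesian RND model therefore permits exact recovery with $2d-1$ heads, but not with $2d-3$.

### 3.1 Approximate Reconstruction

Exact recovery uses exact function values. Slightly more heads make logarithmically many bits of precision sufficient.

**Proposition 3.3** (Finite precision). *Fix $\eta\in(0,1]$. Let $X$ be incoherent with $|X|\le2d^p$, let $\|y\|_{C^2}\le d^p$, and let $K\ge(1+\eta)d$. For large $d$, with probability at least $1-2/d$,*

$$\max_k|F_k(u)-y(u)|\le d^{-C/\eta}\quad\Longrightarrow\quad\max_{s\in X}(u\cdot s)^2\ge1-d^{-2}\qquad\text{for all }u\in\mathbb S.$$

Conversely, a number of heads linear in $d$ is necessary even for a rough approximation.

**Theorem 3.4** (Overlap bound). *Let $S$ consist of $N\le d^p$ independent uniform points. For large $d$, every $K\ge1$, every $\zeta\ge0$ and every attack,*

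$$\mathbb P\Big(\mathrm{Ov}^2>C\,\frac{(1+\zeta^2)K+\log d}{d},\ \ |z(x)|\le\zeta\Big)\le\frac2d.$$

***Proof sketch.*** We bound the information about a blurred copy of $x$, which removes the singularity of the second moment. The mismatch between $\kappa$ and $\Theta$ costs a further factor $\exp(C(1+\zeta^2)K+C\log d)$. See Appendix B.3.

## 4 An All-or-Nothing Threshold for Bayesian RND & Posterior Samples

Theorem 3.4 leaves room for a gradual loss of privacy as $K/d$ grows to one. When the two kernels are aligned and the residual is moderate, no gradual loss occurs. The reason is that the other training points remove the low-degree part of the posterior. What remains decorrelates faster than the inputs do.

**Proposition 4.1** (Posterior correlations). *Let $\kappa=\Theta$. Fix an integer $\ell\ge2$ and $\beta>0$. Let $S$ consist of $N$ independent uniform points, where*

$$d^{\ell-1+\beta}\le N\le d^p.$$

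*For large $d$ there are $\varepsilon=d^{-c}$, a deterministic $\bar v\in[c,C]$ and a set $\mathcal T=\mathcal T(S)\subset\mathbb S$ with $\mathbb P(x\in\mathcal T)\to1$, with the following properties. For all $u,u'\in\mathcal T$, the set $S\cup\{u\}$ is incoherent and*

$$|v(u)-\bar v|\le\varepsilon,\qquad 1-r(u,u')^2\ge(1-\varepsilon)\big(1-(u\cdot u')^{2\ell}\big). \tag{2}$$

*The second inequality also holds for $u\in\mathcal T$ and all $u'\in\mathbb S$ sufficiently close to $u$.*

***Proof sketch.*** Averaging the posterior covariance over $S$ gives a rotation-invariant kernel with almost no mass below degree $\ell$. On a suitable set of designs, posterior standard deviations are Lipschitz in $S$ with a polynomially small constant. Their concentration is then strong enough for a union bound over all pairs. Applying it to divided differences preserves relative accuracy as $u'\to u$. See Appendix B.4.

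**Theorem 4.2** (No reconstruction below $d$ samples). *Under the conditions of Proposition 4.1, fix $\zeta\ge0$ with $\zeta^2<\frac12\log\ell$. If $K\le d-1$, then*

$$\mathbb P\big(\mathrm{Ov}>d^{-c},\ |z(x)|\le\zeta\big)\longrightarrow0\qquad(d\to\infty),$$

*uniformly over attacks and over label functions with $\|y\|_{C^2}\le d^p$.*

***Proof sketch.*** By (2), pairs of candidates with noticeable overlap contribute very little to the second moment. At $K=d-1$ this moment diverges on the diagonal, because the equations have isolated solutions. We bound the weight of an isolated solution through its Jacobian and find that it is exponentially small. See Appendix B.5.

Taking $y=0$ and $\ell=2$, and using Theorem 3.1(a), gives the following.

**Corollary 4.3** (All or nothing). *Train Bayesian RND on $N+1$ independent uniform inputs, where $d^{1+\beta}\le N\le d^p$.*

1. *With $K\ge d$ heads, the zeros of its score are almost surely the training set.*
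2. *With $K\le d-1$ heads, every attack on a given input has overlap at most $d^{-c}$ with probability tending to one, even if it knows all other inputs.*

The threshold is the same for every kernel satisfying Assumption 2.1 and does not move with $N$. For posterior samples, it applies to targets with $|z(x)|\le\zeta$, and the permitted $\zeta$ grows with the amount of data. If $y$ is itself drawn from the GP prior, then $z(x)$ is standard normal. In that case the probability of a successful attack with $d-1$ samples is at most $\mathbb P(|\mathcal N(0,1)|>\zeta)+o(1)$.

## 5 Related Work

The closest privacy result is that of Maciazek (2026), discussed above. It continues work on the intrinsic privacy of posterior sampling (Wang et al., 2015). Reconstruction from the weights of a single model was demonstrated by Haim et al. (2022). It has been analyzed given the initialization (Loo et al., 2024) and for random features (Iurada et al., 2025; Tansley et al., 2026). Those works vary the width, whereas we vary the number of released functions.

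Several of our tools are classical. Theorem 3.1(a) is an application of Bulinskaya's lemma (Azaïs and Wschebor, 2009). The exponent in Proposition 3.2 is the critical one for a Gaussian field to hit points (Biermé et al., 2009). The use of a Jacobian to weigh solutions is that of the Kac–Rice formula. Second moments give impossibility results in many planted models (Banks et al., 2018), including all-or-nothing transitions in sparse estimation (Reeves et al., 2019; Niles-Weed and Zadik, 2020). Fyodorov (2019) and Bereyhi et al. (2023) use replica calculations to study recovery of a vector from an isotropic Gaussian random map.

Our field is a posterior and is not isotropic. Ghorbani et al. (2021) show that kernel regression learns low-degree components when $N$ lies between consecutive powers of $d$. Proposition 4.1 gives the control of pairs needed here, uniformly and including $N\asymp d^2,d^3,\dots$. This proposition and the treatment of $K=d-1$ are the main technical contributions.

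## 6 Conclusions

The number of ensemble members, RND heads or posterior samples needed to reconstruct training inputs is governed by the input dimension. For smooth kernels, exact recovery becomes certain at $d$ functions when the labels are known, and at $d+1$ when they are not. For Bayesian RND on large random training sets, one head fewer gives no correlation with the target, although a single head already decides membership.

Two questions remain open. We have not determined the sharp constant for approximate recovery when $\kappa\ne\Theta$ or the residual is large. We also do not know how many heads a polynomial-time attacker needs.

## A Limitations and Assumptions

The results concern noise-free training, infinite width, and access to functions on the sphere. They do not cover access to the weights of a finite network. The overlap bounds assume uniform inputs. The attacks search the sphere and are not efficient. Theorem 3.1 leaves the single value $K=d-1$ undecided outside the setting of Theorem 4.2.

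To check Assumption 2.1, take a two-layer network with inputs scaled to norm $\sqrt d$ and weight and bias scales $\sigma_w,\sigma_b>0$. Let its activation be smooth, Lipschitz and non-polynomial, with polynomially bounded derivatives. Put $t=(\sigma_b^2+\sigma_w^2q)/(\sigma_b^2+\sigma_w^2)$. Hermite expansion gives

$$\kappa=\sum_nc_nt^n,\qquad\Theta=\sum_n(n+1)c_nt^n,$$

where the $c_n\ge0$ decay faster than every power and infinitely many are positive. Write $t^n=\sum_{j\le n}p_{nj}q^j$, with $p_{nj}>0$ summing to one. Then $a_j,b_j>0$, and Cauchy–Schwarz gives $b_j^2/a_j\le\sum_{n\ge j}(n+1)^2c_np_{nj}$. This implies the required decay.

## B Proofs

### B.1 Notation and Auxiliary Results

All fields are defined on the unit ball, and $\|g\|_{C^2}$ is the supremum there of $|g|$, $|\nabla g|$ and $\|\nabla^2g\|_{\rm op}$. Let

$$\mathcal H=\bigoplus_j(\mathbb R^d)^{\otimes j},\qquad\Phi(u)=(\sqrt{b_j}\,u^{\otimes j})_j,\qquad A(u)=\langle A,\Phi(u)\rangle\quad(A\in\mathcal H).$$

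Under Assumption 2.1, $\Phi$, $D\Phi$ and $D^2\Phi$ have norm at most $C$. Hence $\|A(\cdot)\|_{C^2}\le C\|A\|$.

For $S=\{s_i\}$, let $\Pi_S$ project onto the orthogonal complement of the $\Phi(s_i)$. Define weights by $A-\Pi_SA=\sum_iw_i(A)\Phi(s_i)$, and put $R_j(u)=u^{\otimes j}-\sum_iw_i(\Phi(u))s_i^{\otimes j}$. Then

$$\Sigma_S(u,u')=\sum_ja_j\langle R_j(u),R_j(u')\rangle,\qquad
\Theta_S(u,u'):=\langle\Pi_S\Phi(u),\Pi_S\Phi(u')\rangle=\sum_jb_j\langle R_j(u),u'^{\otimes j}\rangle .$$

Polynomials interpolate arbitrary values and directional derivatives at distinct points. Since all coefficients are positive, these evaluations of the prior field are linearly independent. In particular, $v>0$ off $S$.

We use four published facts.

- **(T1)** If $G$ is $\Lambda$-Lipschitz on $\mathbb S^N$ for the Euclidean metric, then $\pi^{\otimes N}(|G-\mathbb EG|>t)\le2e^{-cdt^2/\Lambda^2}$ (Ledoux, 2001).
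- **(T2)** Let $M$ and $M_N$ be the population and empirical second-moment operators of $N$ independent copies of a vector in the unit ball of a separable Hilbert space. If $\frac9N\log\frac N\delta\le t\le\|M\|$, then $M+t\preceq2(M_N+t)$ with probability at least $1-\delta$ (Rudi et al., 2013, Lemma 3.6).
- **(T3)** A continuous rotation-invariant positive semidefinite kernel on $\mathbb S$ equals $\sum_j\gamma_jG_j(q)$ with $\gamma_j\ge0$ (Schoenberg, 1942). Here $G_j(q)=\mathbb E(q+i\sqrt{1-q^2}\,T)^j$, where $T$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. If $Y$ is an $L^2(\pi)$-normalized spherical harmonic of degree $j$, the kernel's quadratic form at $Y$ is $\gamma_j/n_j$, where $n_j\le d^j$ is the dimension of that harmonic space (Atkinson and Han, 2012).
- **(T4)** If $g$ has Cameron–Martin norm $\|g\|$ for a Gaussian element $G$, then $\mathbb P(G+g\in E)\le e^{\|g\|^2/2}\mathbb P(G\in E)^{1/2}$. This is the Cameron–Martin formula (Bogachev, 1998) followed by Cauchy–Schwarz.

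Fix $S$, and let $P_0$ and $\mathbb E_0$ refer to the law of $F^S$. Write $n_s$ for the density of $\mathcal N(0,s)$. For $\sigma>0$ define

$$L_x(F)=\prod_{k=1}^K\frac{n_{\sigma^2}(F_k(x)-y(x))}{n_{v(x)+\sigma^2}(y(x)-\mu_S(x))},\qquad Q^\sigma(dx,dF)=\pi(dx)L_x(F)P_0(dF).$$

By Gaussian conditioning, $Q^\sigma$ is the law of $(x,F^\sigma)$, where

$$F_k^\sigma=F_k^S+\frac{\Sigma_S(\cdot,x)}{v(x)+\sigma^2}\big(y(x)-F_k^S(x)-\sigma\xi_k\big) \tag{3}$$

and the $\xi_k$ are independent standard normals. Define $F^0$ and $Q^0$ by setting $\sigma=0$ in (3).

**Lemma B.1** (Conditioning on the target).

*(a) If $|z(x)|,|z(x')|\le\zeta$ and $r=r(x,x')$, then $\mathbb E_0L_xL_{x'}\le\big((1-r^2)^{-1/2}e^{\zeta^2|r|}\big)^K$.*

*(b) Let $B\subset\mathbb S$ be measurable and $O$ open. A bound on $Q^\sigma(x\in B,\ (x,\mathcal U)\in O)$ that holds for all attacks and all small $\sigma$ also holds for $Q^0$.*

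*(c) The true release is $F_k=F_k^0+g_x\,(y(x)-F_k^S(x))$. Given $x$, the coefficients $y(x)-F_k^S(x)$ are independent of $F^0$. The function $g_x$ is zero if $\kappa=\Theta$. In general, its squared Cameron–Martin norm for $F_k^0$ is at most*

$$\Theta_S(x,x)^{-2}\sum_j(b_j^2/a_j)\|R_j(x)\|^2<\infty. \tag{4}$$

*Proof.* (a) Each head contributes a bivariate normal density divided by the product of its marginals. The ratio is

$$(1-\tilde r^2)^{-1/2}\exp\frac{2\tilde r\tilde z\tilde z'-\tilde r^2(\tilde z^2+\tilde z'^2)}{2(1-\tilde r^2)},$$

where tildes mean that $v$ is replaced by $v+\sigma^2$. This replacement decreases absolute values. Since $\tilde z^2+\tilde z'^2\ge2|\tilde z\tilde z'|$, the exponent is at most $|\tilde z\tilde z'||\tilde r|/(1+|\tilde r|)$.

(b) Condition on any randomness of the attack. By the Lusin and Tietze theorems, it agrees with a continuous attack outside a set of arbitrarily small $Q^0$-probability. By (3), $F^\sigma\to F^0$ uniformly, almost surely. Apply Fatou's lemma to the continuous attack.

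(c) Adding one interpolation point gives $F_k=F_k^S+h_x(y(x)-F_k^S(x))$, where $h_x=\Theta_S(\cdot,x)/\Theta_S(x,x)$. Thus $g_x=h_x-\Sigma_S(\cdot,x)/v(x)$. Independence follows from Gaussian regression on $F^S(x)$.

The series for $\Theta_S$ shows that (4) bounds the squared norm of $h_x$ in the reproducing kernel space of $\kappa$. Since $h_x$ vanishes on $S$, it is fixed by $\mathrm{id}-I_S$. So (4) also bounds its squared Cameron–Martin norm for $F_k^S$. Finally, $g_x$ is the orthogonal projection of $h_x$ onto the functions vanishing at $x$, which form the Cameron–Martin space of $F_k^0$. ∎

Fix an even integer $j_0\ge4p+16$. For incoherent $S$ with $|S|\le2d^p$, Gershgorin's theorem gives

$$\big\|\big((s_i\cdot s_{i'})^j\big)_{i,i'}-I\big\|_{\rm op}\le d^{-3}\qquad(j\ge j_0). \tag{5}$$

Let $\mathcal T_0=\{u\in\mathbb S:|u\cdot s_i|\le d^{-1/4}\text{ for all }i\}$.

**Lemma B.2** (Incoherent designs). *For such $S$ and large $d$:*

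*(a) $\Theta_{SS}\succeq cI$ and $|w(A)|\le C\|A\|$.*

*(b) For $u,u'\in\mathcal T_0$, we have $c\le v(u)\le C$ and $1-r(u,u')^2\ge c|u-u'|^2$. The quantity (4) is at most $C$ on $\mathcal T_0$.*

*(c) $\mathbb E\|f_k\|_{C^2}\le C\sqrt d$. If $\|y\|_{C^2}\le d^p$, then $\mathbb E\|F_k^S\|_{C^2}\le d^C$.*

*Proof.* (a) Keep only degree $j_0$ in $\Theta_{SS}$ and use (5).

(b) Since $\sum_jb_j\|R_j(u)\|^2=\Theta_S(u,u)\le\Theta(1)$, we have $\|R_j(u)\|\le C$ for $j<j_0$. The same bound holds for $j\ge j_0$ by (a) and (5). This bounds $v$ and the sum in (4).

For the lower bounds, put $B_j=\alpha u^{\otimes j}+\alpha'u'^{\otimes j}$, $q=u\cdot u'$ and $D^2=(\alpha+\alpha')^2+\alpha'^2|u-u'|^2$. With $t=q^{j_0}(1+q)/2\in[0,(1+q)/2]$,

$$\|B_{j_0}\|^2+\|B_{j_0+1}\|^2=2t(\alpha+\alpha')^2+2(1-t)(\alpha^2+\alpha'^2)\ge D^2/4.$$

For these two degrees, $|\langle B_j,s_i^{\otimes j}\rangle|\le Cd^{-(j-1)/4}D$. By (5), the projections of the $B_j$ onto the span of the $s_i^{\otimes j}$ have squared norm $o(D^2)$. Hence the variance of $\alpha F_k^S(u)+\alpha'F_k^S(u')$ is at least $cD^2$.

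Taking $\alpha'=0$ gives $v\ge c$, and likewise $\Theta_S(u,u)\ge c$. Taking $\alpha'=1$ and minimizing over $\alpha$ gives the bound on $r$.

(c) Write $f_k(u)=\sum_j\sqrt{a_j}\langle Z_j,u^{\otimes j}\rangle$ with independent standard Gaussian tensors $Z_j$. By the Sudakov–Fernique inequality, the expected injective norm of $Z_j$ is at most $j\sqrt d$ for $j\ge1$. Termwise differentiation gives the first claim. By (a), $\|I_Sg\|_{C^2}\le C\sqrt{|S|}\,\|g\|_\infty$, which gives the second. ∎

### B.2 Proofs of Theorem 3.1 and Propositions 3.2 and 3.3

Put $W_k=F_k-y$. In the first two parts below, constants may also depend on $d$, $S$, $K$ and $y$. Take $H=1$ for Theorem 3.1.

*Recovery.* Every $W_k$ vanishes on $X$. Choose $H'<H$ with $H'K>d-1$. The paths are almost surely $H'$-Hölder by Kolmogorov's criterion.

On a compact subset of $\mathbb S\setminus X$, the variance of $W_k$ is bounded below. Take a $\rho$-net of this subset with at most $C\rho^{-(d-1)}$ points. If the Hölder constants are at most $\Lambda$ and there is a common zero, some net point has $|W_k|\le\Lambda\rho^{H'}$ for all $k$. This has probability at most $C\rho^{-(d-1)}(C\Lambda\rho^{H'})^K$, which tends to zero with $\rho$. Exhaust $\mathbb S\setminus X$ by compact sets and let $\Lambda\to\infty$.

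For the sample variance, take $K-1$ orthonormal linear combinations of the $F_k$ whose coefficients sum to zero. They are independent copies of (1) with $y=0$. Their common zeros are the zeros of the sample variance.

*Impossibility.* Every point outside $S\cup(-S)$ has a closed cap $B$ around it on which $z$ is bounded and

$$1-r(u,u')^2\ge c|u-u'|^{2H}.$$

For $H=1$, this follows by continuity from the linear independence of the value and tangential derivatives at that point and the values on $S$.

For $H<1$, put $\delta=|u-u'|$. The functions $\Theta(\cdot,s_i)$ are smooth on $B$. Thus $F_k^S(u')-F_k^S(u)$ has variance at least $c\delta^{2H}-C\delta^2$. Its covariance with $F_k^S(u)$ is $O(\delta^{2H}+\delta)$, whose square is $o(\delta^{2H})$. The inequality follows on a small enough cap.

For any guess $\hat u$, Cauchy–Schwarz and Lemma B.1(a) give

$$Q^\sigma(x\in B,\ |\hat u-x|<\rho)^2\le C\iint_{|u-u'|<2\rho}|u-u'|^{-HK}\,\pi(du)\pi(du').$$

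If $HK<d-1$, the right side tends to zero with $\rho$, independently of $\sigma$. Lemma B.1(b) and a countable cover by caps give $Q^0(x\in\mathcal U)=0$. By Lemma B.1(c) and (T4), the same holds for the true release. ∎

*Finite precision.* We may take $K=\lceil(1+\eta)d\rceil$. Suppose $\max_{s\in X}(u\cdot s)^2<1-d^{-2}$. By (5), applied to $X$, the squared norm of the projection of $u^{\otimes(j_0+1)}$ onto the span of the $s^{\otimes(j_0+1)}$ is at most

$$\frac{\sum_s(u\cdot s)^{2j_0+2}}{1-d^{-3}}\le\frac{(1-d^{-2})(1+d^{-3})}{1-d^{-3}}\le1-\tfrac12d^{-2}.$$

Hence $W_k(u)$ has variance at least $cd^{-2}$.

By Lemma B.2(c), all $W_k$ are $\Lambda=d^C$-Lipschitz except with probability $1/d$. Take a $(\rho/\Lambda)$-net of the set of such $u$. The probability that some net point has $\max_k|W_k|\le2\rho$ is at most $(5\Lambda/\rho)^d(Cd\rho)^K$. This is at most $1/d$ for $\rho=d^{-C'/\eta}$ with $C'$ large. ∎

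### B.3 Proof of Theorem 3.4

We may assume $K\le(d-2)/2$, since otherwise the claim is trivial for large $C$. Fix an incoherent $S$, and put $B=\{u\in\mathcal T_0:|z(u)|\le\zeta\}$.

Let $\tilde x=(x+e)/\sqrt2$, where $e$ is a fresh uniform unit vector orthogonal to $x$. Then $\tilde x\sim\pi$, and the law of $(x,\tilde x)$ is symmetric. Define $M(\tilde x,F)=\mathbb E[1_B(x)L_x(F)\mid\tilde x]$, where the expectation is over $x$ only.

Two conditionally independent copies $x,x'$ given $\tilde x$ satisfy $|x-x'|^2=1-T\ge(1-T^2)/2$, with $T$ as in (T3). Moreover,

$$\mathbb E(1-T^2)^{-K/2}=\frac{\mathrm B((d-2-K)/2,\,1/2)}{\mathrm B((d-2)/2,\,1/2)}\le C,$$

where $\mathrm B$ is the beta function. Lemmas B.1(a) and B.2(b) therefore give $\mathbb E_0\int M^2d\pi\le e^{C(1+\zeta^2)K}$.

If $|\hat u\cdot x|>t$, then $|\hat u\cdot\tilde x|>t/\sqrt2$ with conditional probability at least $1/2$, by the symmetry of $e$. For a fixed $\hat u$, the latter event has $\pi$-measure at most $2e^{-dt^2/4}$. Cauchy–Schwarz under $P_0\otimes\pi$ and a union bound over the list yield

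$$Q^\sigma(x\in B,\ \mathrm{Ov}>t)\le4d^p\exp\big(C(1+\zeta^2)K-dt^2/8\big).$$

By Lemma B.1(b), the same bound holds for $Q^0$.

For $x\in B$, the coefficients in Lemma B.1(c) have squared Euclidean norm at most $C((1+\zeta^2)K+\log d)$, except with probability $1/d$. Condition on $x$ and these coefficients. Apply (T4), using Lemma B.2(b), and average by Jensen's inequality. This gives

$$\mathbb P(x\in B,\ \mathrm{Ov}>t\mid S)\le\frac1d+\exp\big(C(1+\zeta^2)K+C\log d-dt^2/16\big).$$

Choose $t$ as in the theorem and add the probability that $S\cup\{x\}$ is not incoherent. ∎

### B.4 Proof of Proposition 4.1

Let $\mathcal D$ be the event that $S$ is incoherent and that

$$\|A(\cdot)\|_{L^2(\pi)}^2\le\frac2N\sum_iA(s_i)^2+\frac{C\log d}N\|A\|^2\qquad\text{for all }A\in\mathcal H.$$

The second-moment operator of $\Phi(s)$ has norm at least $b_0$. So (T2), after rescaling, gives $\mathbb P(\mathcal D^c)\le2/N$. On $\mathcal D$,

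$$\|A(\cdot)\|_{L^2(\pi)}^2\le\frac{C\log d}N\|A\|^2\quad\text{whenever $A(\cdot)$ vanishes at all but at most one point of }S. \tag{6}$$

Put $\omega=C_0(\sqrt{d\log d/N}+d^{-1/4})$ for a large constant $C_0$. This is at most a negative power of $d$.

**Step 1: linear features are almost removed.** On $\mathcal D$,

$$\|\Pi_SB\|\le C\omega\|B\|\qquad\text{for every $B$ of degree one}. \tag{7}$$

By duality, it suffices to bound the degree-one component $A_1$ of a unit vector $A$ in the range of $\Pi_S$. For a unit vector $e$ and $s\sim\pi$,

$$\mathbb E[(e\cdot s)A(s)]=\sqrt{b_1}\,A_1\cdot e/d+\langle A,E\rangle,$$

where $E$ is $\mathbb E[(e\cdot s)\Phi(s)]$ with its degree-one component removed. By rotation invariance, for an independent $s'\sim\pi$,

$$\|E\|^2=\frac1d\sum_{j\ne1}b_j\,\mathbb E(s\cdot s')^{j+1}\le Cd^{-3}.$$

Here odd moments vanish and the others are at most $3/d^2$. By (6), $|\mathbb E[(e\cdot s)A(s)]|\le C\sqrt{\log d/(Nd)}$. Hence $|A_1|\le C\omega$.

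**Step 2: the weights are spread out.** Fix a linear map $J:\mathbb R^n\to\mathcal H$ with $n\le d+1$ and $\|J\|\le C$. Let $\Pi_{-i}$ be the projector for $S\setminus\{s_i\}$. Then

$$w_i(A)=\frac{\langle A,\Pi_{-i}\Phi(s_i)\rangle}{\|\Pi_{-i}\Phi(s_i)\|^2},$$

and on $\mathcal D$ the denominator is at least $c$ by Lemma B.2(a).

The function $V_i(s)=|J^*\Pi_{-i}\Phi(s)|$ is $C$-Lipschitz and does not depend on $s_i$. By (T1), $V_i(s_i)\le\int V_i\,d\pi+d^{-1/4}$ except with probability $2e^{-c\sqrt d}$. On $\mathcal D$, applying (6) to each coordinate gives $\int V_i^2d\pi\le Cd\log d/N$. Thus, with probability at least $1-3/N$,

$$S\in\mathcal D\quad\text{and}\quad\|w(Je)\|_\infty\le\omega|e|\ \text{ for all }e. \tag{8}$$

Let $\mathcal T$ consist of those $u\in\mathcal T_0$ for which (8) holds with $J(\alpha,e)=\alpha\Phi(u)+D\Phi(u)e$. Then $\mathbb P(x\in\mathcal T)\to1$.

**Step 3: concentration for one functional.** Fix $A$ with $\|A\|\le C$. For a large constant $C_1$, let

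$$\mathcal D_A=\{S\in\mathcal D:\|w(A)\|_\infty\le C_1\sqrt\omega\}.$$

Step 2 gives $\mathbb P(\mathcal D_A^c)\le3/N$. Take $S,S'\in\mathcal D_A$, put $e_i=s_i'-s_i$ and $|e|^2=\sum_i|e_i|^2$, and let $w$ be the weights of $A$ for $S$. Since $\Pi_{S'}\Phi(s_i')=0$,

$$\|\Pi_{S'}A\|-\|\Pi_SA\|\le\Big\|\Pi_{S'}\sum_iw_i\big(\Phi(s_i')-\Phi(s_i)\big)\Big\|.$$

Taylor-expand the sum. The remainder has norm at most $C\|w\|_\infty|e|^2$. The degree-one part has norm at most $C|w||e|$, so by (7) it contributes at most $C\omega|e|$.

For $j\ge2$, the first-order term of degree $j$ is a sum of $j$ tensors. Each has the norm of $\sqrt{b_j}\sum_iw_is_i^{\otimes(j-1)}\otimes e_i$. Separating diagonal from off-diagonal terms and using incoherence gives

$$\Big\|\sum_iw_is_i^{\otimes(j-1)}\otimes e_i\Big\|^2\le\big(\|w\|_\infty^2+d^{-1/4}|w|^2\big)|e|^2\le C\omega|e|^2.$$

Altogether, $\|\Pi_{S'}A\|-\|\Pi_SA\|\le C\sqrt\omega(|e|+|e|^2)$. The difference is also at most $C$, and hence at most $C\omega^{1/4}|e|$. By symmetry, $S\mapsto\|\Pi_SA\|$ is $C\omega^{1/4}$-Lipschitz on $\mathcal D_A$.

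Extend this function to $\mathbb S^N$ with the same Lipschitz constant and with values in $[0,\|A\|]$. The extension changes its second moment by at most $C/N$. Applying (T1) with $t=\omega^{1/8}$ gives

$$\mathbb P\Big(S\in\mathcal D_A,\ \big|\|\Pi_SA\|^2-\mathbb E\|\Pi_SA\|^2\big|>C\omega^{1/8}\Big)\le2e^{-cd\omega^{-1/4}}. \tag{9}$$

**Step 4: concentration for all pairs.** For $u\ne u'$, put $\delta=|u-u'|$, $e=(u'-u)/\delta$ and

$$\Delta=\frac{\Phi(u')-\Phi(u)}\delta=\int_0^1D\Phi(u+t\delta e)e\,dt.$$

This is bounded and $C$-Lipschitz in $(u,e,\delta)$. So the family of all vectors $\alpha\Phi(u)+\alpha'\Delta$ with $|\alpha|,|\alpha'|\le1$ has a $(1/d)$-net of size $d^{Cd}$. Since $\omega^{-1/4}\ge d^c$, the exceptional events (9) over this net have total probability $o(1)$. Redefine $\mathcal T$ to be empty on their union.

Suppose $u\in\mathcal T$, and either $u'\in\mathcal T$ or $\delta\le\sqrt\omega$. Then $\|w(\Delta)\|_\infty\le C\sqrt\omega$. For $\delta\le\sqrt\omega$, this follows from $\|\Delta-D\Phi(u)e\|\le C\delta$ and Lemma B.2(a). Otherwise it follows from $\|w(\Delta)\|_\infty\le2\omega/\delta$. Consequently, if $C_1$ is large enough, $S\in\mathcal D_A$ for the net point $A$ nearest to any $\alpha\Phi(u)+\alpha'\Delta$.

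By polarization, the Gram matrix of $\Pi_S\Phi(u)$ and $\Pi_S\Delta$ is within $\varepsilon_0=C\omega^{1/8}$ of its average over $S$, where the average is taken with $u,u'$ fixed.

Write $\mathbb E\Theta_S(u,u')=\bar v\,\bar r(q)$, where $q=u\cdot u'$ and $\bar r(1)=1$. Lemma B.2(b) gives $\bar v\in[c,C]$. Both $v(u)$ and $v(u')$ equal $\bar v+O(\varepsilon_0)$; when $\delta\le\sqrt\omega$, use that $v$ is Lipschitz. The two Gram matrices have bounded entries, and their determinants are

$$\frac{v(u)v(u')(1-r^2)}{\delta^2}\qquad\text{and}\qquad\frac{\bar v^2(1-\bar r^2)}{\delta^2}.$$

Comparing them gives

$$|r(u,u')^2-\bar r(q)^2|\le C\varepsilon_0\delta^2. \tag{10}$$

**Step 5: the averaged kernel.** By (T3), $\bar v\bar r=\sum_j\gamma_jG_j$ with $\sum_j\gamma_j=\bar v$. For a normalized harmonic $Y$ of degree $j$,

$$\frac{\gamma_j}{n_j}=\mathbb E\Big\|\Pi_S\int Y\Phi\,d\pi\Big\|^2\le\frac{C\log d}N,$$

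by duality, (6) and $\mathbb P(\mathcal D^c)\le2/N$. Hence $\sum_{j<\ell}\gamma_j\le Cd^{-\beta}\log d$.

Put $\tau=|q|^\ell$. For $j\ge\ell$, the integral formula in (T3) and $\mathbb ET^2=1/(d-1)$ give

$$|G_j(q)|\le\mathbb E\big(q^2+(1-q^2)T^2\big)^{\ell/2}\le\tau+\frac{\ell(1-q^2)}{2(d-1)}\le\tau+\frac Cd(1-\tau).$$

Since $|G_j|\le1$ for all $j$, we obtain $|\bar r|\le\varepsilon_1+(1-\varepsilon_1)\tau$ with $\varepsilon_1\le d^{-c}$. By convexity, $1-\bar r^2\ge(1-\varepsilon_1)(1-\tau^2)$.

If $1+q\ge\sqrt{\varepsilon_0}$, then $\delta^2=2(1-q^2)/(1+q)\le2(1-\tau^2)/\sqrt{\varepsilon_0}$, and (10) proves (2). Otherwise $\delta>1$, so $u'\in\mathcal T$. Lemma B.2(b) then gives $1-r^2\ge c$, whereas $1-\tau^2=o(1)$. Thus (2) holds in this case too. ∎

### B.5 Proof of Theorem 4.2

An attacker can discard heads, so take $K=m:=d-1$. Fix $S$ with $\mathcal T\ne\emptyset$, and let $B=\{u\in\mathcal T:|z(u)|\le\zeta\}$. We may assume $\varepsilon\ge1/d$. Put

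$$t=\varepsilon^{1/(8\ell)},\qquad\rho=e^{-d^3}.$$

By Lemma B.1(b,c) and Proposition 4.1, it suffices to prove $Q^\sigma(x\in B,\ \mathrm{Ov}>t)=o(1)$, uniformly for $\sigma^2\le\varepsilon$.

**Step 1: discard degenerate solutions.** Let $W=(F_k-y)_{k\le m}$. Let $\mathcal J(u)$ be the absolute determinant of its $m\times m$ tangential derivative at $u$. For an $m\times m$ standard Gaussian matrix $Z$,

$$D_m:=\mathbb E|\det Z|=\prod_{j=1}^m\mathbb E\chi_j=\frac{2(2\pi)^{m/2}}{|\mathbb S|}, \tag{11}$$

where $|\mathbb S|$ is surface area and $\pi$ in $(2\pi)^{m/2}$ is the usual constant. Define

$$\mathcal J_0=\big((1-\varepsilon)\ell(\bar v-\varepsilon)\big)^{m/2}e^{-\sqrt d}D_m.$$

Let $\mathcal G(F)=\{u\in B:\mathcal J(u)\ge\mathcal J_0\}$ if $\max_k\|W_k\|_{C^2}\le e^d$, and let $\mathcal G(F)$ be empty otherwise. We claim that

$$Q^\sigma(x\in B\setminus\mathcal G(F))=o(1). \tag{12}$$

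The condition on the $C^2$ norms fails with probability at most $d^Ce^{-d}$, by (3), Lemma B.2 and Markov's inequality.

Given $x\in B$, the rows of the derivative at $x$ are independent Gaussians. Their covariance dominates the covariance $\Gamma$ obtained by conditioning exactly on $F_k^S(x)$. Let $u'\to x$ along a tangent unit vector $e$ in (2). This gives

$$e^\top\Gamma e=\lim_{u'\to x}\frac{v(u')(1-r(x,u')^2)}{|x-u'|^2}\ge(1-\varepsilon)\ell(\bar v-\varepsilon).$$

After whitening the rows, the absolute determinant is the product of the distances from each row to the span of the preceding rows. Conditionally, these are noncentral chi variables with $m,m-1,\dots,1$ degrees of freedom. They stochastically dominate the central ones. Markov's inequality for the power $-1/2$ gives

$$Q^\sigma\big(\mathcal J(x)<\mathcal J_0\mid x\big)\le e^{-\sqrt d/2}\prod_{j=1}^m(\mathbb E\chi_j)^{1/2}\,\mathbb E\chi_j^{-1/2}\le d^Ce^{-\sqrt d/2},$$

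because the $j$th factor is $1+O(1/j)$. This proves (12).

**Step 2: each remaining solution has small weight.** Define the random measure

$$\nu(du)=1_{\mathcal G(F)}(u)L_u(F)\,\pi(du).$$

Its total mass has $P_0$-expectation at most one.

Take $u\in\mathcal G(F)$. The derivative of $W$ at $u$ has norm at most $e^{2d}$ and absolute determinant at least $\mathcal J_0\ge e^{-Cd}$. Its smallest singular value is therefore at least $e^{-3d^2}$. On the cap of radius $\rho$ around $u$, in the tangent chart, the derivative changes by at most $e^{2d}\rho$. So $W$ is injective on this cap, with Jacobian at least $\mathcal J_0/2$.

Changing variables shows that the $\pi$-integral of $\prod_kn_{\sigma^2}(W_k)$ over the cap is at most $2/(\mathcal J_0|\mathbb S|)$. On $B$, the reciprocal of the denominator of $L_u$ is at most $\big(2\pi(\bar v+2\varepsilon)e^{\zeta^2}\big)^{m/2}$. By (11) and $e^{\zeta^2}<\sqrt\ell$,

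$$\nu\{u':|u-u'|\le\rho\}\le e^{\sqrt d}\left(\frac{(\bar v+2\varepsilon)e^{\zeta^2}}{(1-\varepsilon)\ell(\bar v-\varepsilon)}\right)^{m/2}\le e^{-cd}. \tag{13}$$

**Step 3: correlated pairs have small weight.** Let

$$Y=(\nu\otimes\nu)\{(u,u'):(u\cdot u')^2\ge t^4/2\}.$$

We bound $\mathbb E_0Y$ over three regions.

Pairs with $|u-u'|\le\rho$ contribute at most $e^{-cd}$, by (13).

Pairs with $|u+u'|\le\rho$ have $\pi\otimes\pi$-measure at most $\rho$. For these, Lemmas B.1(a) and B.2(b) give $\mathbb E_0L_uL_{u'}\le C^d$. They also contribute at most $e^{-cd}$.

For the remaining pairs, write $q=u\cdot u'$ and $\tau=|q|^\ell$. Then $1-q^2\ge\rho^2/2$. The arithmetic–geometric mean inequality and convexity of $\tau\mapsto\ell^\tau$ give

$$\frac{1-\tau^2}{1-q^2}=\sum_{j=0}^{\ell-1}q^{2j}\ge1+(\ell-1)\tau\ge\ell^\tau.$$

By (2), $|r|\le\tau+\sqrt\varepsilon$. Lemma B.1(a) now yields

$$\mathbb E_0L_uL_{u'}\le(1-q^2)^{-m/2}\exp\Big(-m\big(\tfrac12\log\ell-\zeta^2\big)\tau+Cd\sqrt\varepsilon\Big).$$

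The density of $q$ is at most $\sqrt d\,(1-q^2)^{m/2-1}$. The integral of $(1-q^2)^{-1}$ over this region is at most $Cd^3$. Also $\tau\ge2^{-\ell/2}t^{2\ell}=c\varepsilon^{1/4}$. Combining the three regions,

$$\mathbb E_0Y\le2e^{-cd}+Cd^4\exp\big(-cd\varepsilon^{1/4}+Cd\sqrt\varepsilon\big)\le e^{-cd^{3/4}}. \tag{14}$$

**Step 4: bound the attack.** For a guess $\hat u$, let $\nu'$ be the restriction of $\nu$ to $\{u:|\hat u\cdot u|>t\}$, and let $M$ be its mass. Then

$$t^4M^2\le\Big(\int(\hat u\cdot u)^2d\nu'\Big)^2\le\Big\|\int uu^\top d\nu'\Big\|_F^2=\iint(u\cdot u')^2\,d\nu'd\nu'\le\frac{t^4}2M^2+Y.$$

Thus $M\le\sqrt{2Y}/t^2$ for every $\hat u$. By the definition of $Q^\sigma$, a union bound over the list and (14),

$$Q^\sigma(x\in\mathcal G(F),\ \mathrm{Ov}>t)\le d^p\,t^{-2}\sqrt{2\,\mathbb E_0Y}=o(1).$$

Together with (12), this proves the theorem. ∎
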